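# Supertagging with the companionship principle: the exact approximation threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Petit, Corro and Yvon (2023) proved that weighted supertagging under the companionship principle is NP-complete. We determine how well it can be approximated. For arbitrary supertag inventories, no positive ratio is achievable unless P = NP. Suppose instead that the inventory contains the one-element supertags, and that all supertags have size at most $d$. For every $d\ge3$, the threshold is then exactly $1/(d-1)$: a randomized polynomial-time algorithm achieves every smaller ratio, and no larger ratio is achievable unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If a sentence of $n$ words may keep $\beta n$ unmatched roots and substitution sites, with $0\le\beta\le d-3$, the threshold is exactly $(1+\beta)/(d-1)$.

## 1 Introduction

A semantic supertag lists the arguments that a concept expects (its *substitution sites*) and the roles that it fills (its *roots*). The companionship principle (CP) requires each label to occur equally often as a root and as a site. Petit et al. (2023, Theorem 1) showed, by reduction from 3-dimensional matching, that it is NP-complete to decide whether an assignment satisfying the CP reaches a given weight.

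That theorem excludes efficient exact decoding. It leaves open how much of the optimal weight an efficient decoder can guarantee, and how much is gained by violating the CP slightly.

We answer both questions with three results:

- without an assumption on the inventory, even the existence of a solution of positive weight is NP-complete;
- with the one-element supertags available, the ratio $1/(d-1)$ cannot be exceeded, even for weights in $\{0,1\}$;
- this ratio can be approached arbitrarily closely, for all nonnegative weights.

The last two bounds match for each fixed $d\ge3$, and they continue to match when the CP is relaxed.

**Notations.** We write $[n]=\{1,\dots,n\}$ and use $\llbracket\cdot\rrbracket$ for multisets. We call the $n$ concept instances *words*, and substitution sites simply *sites*.

## 2 Approximate supertagging

### 2.1 The problem

A supertag $s$ is a nonempty multiset of roots $(l,+)$ and sites $(l,-)$, with $l$ in a label set $L$. Its *size* is its cardinality. Its *charge* $\chi(s)\in\mathbb Z^L$ counts roots minus sites for each label. An instance consists of an inventory $S$ of supertags and rational weights $w(i,s)\ge0$ for $i\in[n]$ and $s\in S$.

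A *partial assignment* $A$ is a set of pairs $(i,s)$ with distinct words $i$. It is an *assignment* if it covers every word. Its weight and its *imbalance* are

$$w(A)=\sum_{(i,s)\in A}w(i,s),\qquad u(A)=\Big\|\sum_{(i,s)\in A}\chi(s)\Big\|_1 .$$

Thus $u(A)$ counts the roots and sites left over by a maximum pairing, and the CP is the condition $u(A)=0$. We consider instances where some assignment satisfies the CP, and write OPT for the largest weight of such an assignment.

### 2.2 Approximation thresholds

Some assumption on $S$ is needed. Below, the *neutral* supertag is $\llbracket(l_0,+),(l_0,-)\rrbracket$ for a fresh label $l_0$.

**Proposition 1.** *It is NP-hard to distinguish $\mathrm{OPT}=n$ from $\mathrm{OPT}=0$, even for supertags of size at most 3 and weights in $\{0,1\}$.*

*Proof.* Take an instance of 3-dimensional matching (Karp, 1972) with elements $o_1,\dots,o_{3q}$, and let $n=4q$. The inventory contains:

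- the supertags $\llbracket(z_j,-),(z_{j+1},+),(o_j,+)\rrbracket$, with fresh labels $z_j$ indexed modulo $3q$;
- for each triple, the supertag made of its three elements as sites;
- the neutral supertag.

The neutral supertag has weight 0 and the others have weight 1.

Under the CP, the labels $z_j$ force all supertags of the first kind to occur the same number $\mu$ of times. Each element then lies in exactly $\mu$ chosen triples, so the weight is $4q\mu$. Hence $\mu\in\{0,1\}$, and $\mu=1$ is possible exactly when there is a perfect matching. ∎

Call an inventory *complete* if it contains the singletons $\llbracket(l,+)\rrbracket$ and $\llbracket(l,-)\rrbracket$ for every $l\in L$. A spare word can then supply one missing companion. Keeping about $n/(d+1)$ of the heaviest words and using the others as spares gives a ratio close to $1/(d+1)$. Our main result identifies the best possible ratio.

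**Theorem 2.** *Fix an integer $d\ge3$, a rational $\beta\in[0,d-3]$ and $\varepsilon>0$, and let*

$$\rho=\frac{1+\beta}{d-1}.$$

*Consider instances with a complete inventory of supertags of size at most $d$.*

**(a)** *It is NP-hard, under randomized polynomial-time reductions, to distinguish the following cases:*

- *$\mathrm{OPT}\ge(1-\varepsilon)n$;*
- *every assignment of imbalance at most $\beta n$ has weight at most $(\rho+\varepsilon)n$.*

*This holds even for weights in $\{0,1\}$ and inventories closed under taking nonempty sub-multisets.*

**(b)** *A randomized polynomial-time algorithm returns an assignment of imbalance at most $\beta n$. With probability at least $2/3$, its weight is at least $(\rho-\varepsilon)\,\mathrm{OPT}$.*

For $\beta=0$ the CP holds exactly, and the threshold is $1/(d-1)$. Sections 3 and 4 prove the two parts.

## 3 Hardness of approximation

We build instances in which, in the negative case, the companions around the words of weight 1 form almost a forest. A forest on $n$ vertices has at most $n/(d-1)$ vertices of degree $d$.

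### 3.1 The reduction

A *2-to-1 game* is a bipartite multigraph with a left alphabet, a right alphabet, and a map $\pi_e$ from the former to the latter for each edge $e$. Every symbol has at most two preimages under $\pi_e$. Symbols $a,a'$ at the left and right ends of $e$ *satisfy* $e$ if $\pi_e(a)=a'$. The *value* of the game is the largest fraction of edges satisfied by a choice of one symbol per vertex.

We use the following theorem (Dinur et al., 2018; Khot, Minzer and Safra, 2023).

> For every $\delta>0$ there is $R$ such that it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$, with alphabets of size at most $R$.

Edge weights, if present, are removed by rounding and duplicating edges.

**Random splitting.** Delete isolated vertices and replace every edge by $dN$ parallel edges, for a constant $N$ chosen below. The value is unchanged.

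Give each vertex $v$, now of degree $\Delta_v$, a set of $\Delta_v/d$ *cells* with $d$ *slots* each. Independently for each $v$, place its edges in its slots by a uniformly random bijection. This gives a $d$-regular bipartite multigraph $G$ on the cells. Let $n$ be the number of cells, so that $G$ has $dn/2$ edges.

**Words and supertags.** There is one word per cell. The labels are $l_0$ and the pairs $(e,a')$ of an edge and a right symbol. Each cell has one *full* supertag per symbol:

- for a left cell and a symbol $a$, it consists of the roots labeled $(e,\pi_e(a))$ for the $d$ edges $e$ of the cell;
- for a right cell and a symbol $a'$, it consists of the sites labeled $(e,a')$ for the $d$ edges $e$ of the cell.

The inventory contains the nonempty sub-multisets of full supertags, all singletons, and the neutral supertag. A word has weight 1 on the full supertags of its own cell and weight 0 on all others.

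### 3.2 Satisfied structures are almost forests

A word may take a supertag of another cell, so one cell can occur with several symbols. Let $\Lambda=d+1$. A *pattern* is a multigraph $H$, whose edges we call *links*, with an incidence-preserving map to $G$ and a symbol at each vertex, such that:

- at most $\Lambda$ vertices lie over each cell;
- the links at any one vertex lie over distinct edges;
- the symbols at the ends of a link satisfy the edge below it.

**Lemma 3.** *For every $\varepsilon>0$ there is $\delta>0$ such that, for every $R$ and all sufficiently large $N$, the following holds. If the game has value at most $\delta$ and alphabets of size at most $R$, then with probability at least $2/3$ every pattern $H$ has at most $|V(H)|+\varepsilon n$ links.*

*Proof.* Set

$$\eta=\frac{\varepsilon}{\Lambda(d+2)},\qquad C=2\cdot3^{\Lambda^2d},\qquad \theta=(6C)^{1/\eta},\qquad \delta=\frac{\eta^2}{\theta\Lambda^2d}.$$

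These constants do not depend on $R$. Choose an integer $M\ge\max(2,\Lambda\log_2R)$.

**Bad edges.** An edge $e$ is *bad* if the cells within distance $M$ of its ends span a cycle. Two parallel edges count as a cycle.

Explore this neighborhood by repeatedly revealing the edge in a slot, and then the slot at its other end. At most $D=2d^{M+2}$ cells and edges are discovered. At each step, the other end falls in an already discovered cell with probability at most $D/(N-D)$. If this never happens, $e$ is not bad.

So $e$ is bad with probability at most $D^2/(N-D)$. For large $N$, Markov's inequality shows that at most $\eta n$ edges are bad with probability at least $9/10$.

**Late edges.** Fix an order of the edges of the game, and reveal their two slots in that order. An edge is *late* if, when its turn comes, one of its endpoints $v$ has fewer than $\eta\Delta_v$ free slots. At most $\eta\sum_v\Delta_v=\eta dn$ edges are late.

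**Counting links.** Given a pattern $H$, start from its vertices and insert its links in the order of the edges below them. A component is *large* if it has at least $M$ vertices, and *small* otherwise. Call an edge a *hit* if it is not late and carries a link whose two ends are in large components just before that edge is processed.

Let $e$ be an edge that is not bad. The links over $e$ have pairwise distinct ends. Just before $e$ is processed, no small component contains two of these ends. Indeed, a path between them would project to a non-backtracking walk of length between 1 and $M-1$ that avoids $e$ and starts and finishes at ends of $e$. Such a walk makes $e$ bad.

Hence each link over $e$ with an end in a small component decreases the number of small components. That number starts at $|V(H)|$ and never increases. Since an edge carries at most $\Lambda$ links,

$$\#\text{links}\le|V(H)|+\Lambda\,(\#\text{bad}+\#\text{late}+\#\text{hits}).\tag{1}$$

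It remains to show that, with high probability, no pattern has $\eta n$ hits.

**Encoding the large components.** Number the vertices over each cell by elements of $[\Lambda]$. An *advice string* has two parts:

- for each edge, a subset of $[\Lambda]^2$ describing its links, with one bit per link selecting a preimage under $\pi_e$;
- a list of $\lfloor\Lambda n/M\rfloor$ symbols.

There are at most $3^{\Lambda^2dn}R^{\Lambda n/M}\le C^n$ advice strings.

A deterministic decoder starts with $\Lambda$ isolated vertices over each cell. It follows the revelation of the slots and inserts the links given by the advice. When two small components merge into a large one, it assigns the next symbol of the list to the first vertex of that component. It then propagates symbols through the component, using the maps $\pi_e$ and the bits. When a small component joins a large one, it propagates symbols in the same way. An assigned symbol is never changed, and a default symbol is used whenever the advice is meaningless.

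Newly created large components are disjoint, so the list is long enough. Thus, for every outcome $G$ and every pattern $H$, some advice string makes the decoder hold, at all times, the true symbols of all vertices in large components.

**Probability for a fixed advice string.** Let $X_e=1$ if $e$ is not late and lands in two cells that already hold a pair of symbols satisfying it, and let $X_e=0$ otherwise. Every hit of a pattern has $X_e=1$ for the advice of that pattern.

Let $p_e$ be the probability that $X_e=1$, given the slots of all earlier edges. Consider all pairs of cells, one for each endpoint of $e$ in the game. Let $f_e$ be the fraction of these pairs whose *final* symbols include a pair satisfying $e$.

The two slots of $e$ are independent and uniform among the free ones, and symbols are never erased. Therefore $p_e\le f_e/\eta^2$ in every outcome.

Now fix an outcome. For each vertex of the game, pick a uniform cell and a uniform index in $[\Lambda]$, and use the final symbol there, or any symbol if there is none. This satisfies $e$ with probability at least $f_e/\Lambda^2$. The value of the game is at most $\delta$, so $\sum_ef_e\le\Lambda^2\delta dn$. Hence, in every outcome,

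$$\sum_ep_e\le n/\theta .$$

The conditional expectation of $\theta^{X_e}$ is at most $\exp(\theta p_e)$. The running product of the factors $\theta^{X_e}\exp(-\theta p_e)$ is therefore a supermartingale, and

$$\Pr\Big[\sum_eX_e\ge\eta n\Big]\le\theta^{-\eta n}\exp(n)\le(2C)^{-n}.$$

By a union bound over advice strings, every pattern has fewer than $\eta n$ hits, except with probability $2^{-n}$. Then (1) bounds the number of links by $|V(H)|+\Lambda(d+2)\eta n=|V(H)|+\varepsilon n$. ∎

### 3.3 Proof of Theorem 2(a)

Take $\delta$ from Lemma 3, decreased if necessary so that $d\delta\le\varepsilon$. Then take $R$ from the 2-to-1 theorem, and finally $N$ from Lemma 3. The reduction runs in polynomial time.

**Games of value at least $1-\delta$.** Fix an optimal choice of symbols. Give each word the part of the corresponding full supertag that lies on satisfied edges, or the neutral supertag if this part is empty. The CP holds. At most $d\delta n$ cells meet an unsatisfied edge, so $\mathrm{OPT}\ge(1-\varepsilon)n$.

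**Games of value at most $\delta$.** Assume the conclusion of Lemma 3. Take an assignment of imbalance at most $\beta n$ and weight $h$, and call its $h$ words of weight 1 *scoring*. Choose a maximum pairing of roots with sites. Let $H$ have as links the pairs that involve a scoring word, and as vertices the scoring words and their partners.

Words with singleton supertags are leaves of $H$ attached to scoring words. Deleting them removes equally many vertices and links. Each remaining vertex carries part of a full supertag, which gives it a cell and a symbol.

Over a given cell there is at most one scoring word. There are at most $d$ other vertices, because each is paired with the scoring word of a neighboring cell, and that word has only one root or site on each edge. So the remaining graph is a pattern, and $H$ has at most $|V(H)|+\varepsilon n$ links.

The degrees of the scoring words sum to at least $dh-\beta n$. All other vertices have degree at least 1. Thus

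$$dh-\beta n+|V(H)|-h\le2|V(H)|+2\varepsilon n .$$

As $|V(H)|\le n$ and $d\ge3$, this gives $h\le(\rho+\varepsilon)n$. ∎

**Perfect completeness.** The reduction maps satisfiable games to instances with $\mathrm{OPT}=n$. A recent preprint (OpenAI, 2026) proves the 2-to-1 theorem with value 1 in place of $1-\delta$. With that version, the first case of Theorem 2(a) becomes $\mathrm{OPT}=n$. Nothing else here depends on it.

## 4 A matching approximation algorithm

We may assume that $n$ exceeds any constant depending on $d,\beta,\varepsilon$, since otherwise all $|S|^n$ assignments can be enumerated. We may also assume $\mathrm{OPT}>0$.

### 4.1 Partial assignments with a budget

Define the *cost* of a partial assignment and the *budget* by

$$c(A)=|A|+u(A),\qquad B=\lfloor(1+\beta)n\rfloor-d-1 .$$

Cost is subadditive over disjoint sets of words, and $c(A)\le(d+1)|A|$.

**Lemma 4.** *A partial assignment $A$ with $c(A)\le B$ extends, in polynomial time, to an assignment of imbalance at most $\beta n$.*

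*Proof.* Give singletons to unused words, reducing the imbalance by one each time. If the words run out, the imbalance is $c(A)-n\le\beta n$.

Otherwise the imbalance reaches 0 with $g=n-c(A)$ words left. If $g$ is even, give them opposite singletons in pairs. If $g$ is odd and $\beta>0$, do the same and accept an imbalance of $1\le\beta n$.

Suppose finally that $g$ is odd and $\beta=0$, so that $g\ge d+1$. Some supertag $s$ has even size. Otherwise every balanced set of words would have even cardinality, and both $n$ and $n-g$ would be even. Use $s$ together with $|s|$ opposite singletons. This takes an odd number of words, at most $d+1$, and the rest can be paired. ∎

The extension does not decrease the weight. It therefore suffices to find a heavy partial assignment of cost at most $B$.

Let $W_{\max}=\sum_i\max_sw(i,s)$. As a first candidate, keep the $\lfloor B/(d+1)\rfloor\ge n/(2d)$ heaviest words with their best supertags. Its weight is at least $W_{\max}/(2d)$. If this is at least OPT we are done, so the analysis assumes

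$$W_{\max}\le2d\cdot\mathrm{OPT}.\tag{2}$$

A tree of $a$ words joined as companions costs at most $(d-1)a+2$. The budget thus pays for about $\rho n$ words, provided they come in large trees. The difficulty is that different trees compete for the same words.

**Parameters.** Let $b=d-1$ and $\eta=\varepsilon/5$. The assumption $\beta\le d-3$ says that

$$\rho\le1-1/b.\tag{3}$$

Choose a rational $\tau>0$ small enough and an integer $r$ large enough that

$$2b\tau\le\eta,\qquad \gamma:=\int_\tau^{\tau b^{r+1}}\exp(-z/\rho)\,dz\ \ge\ \rho-\eta .$$

Note that $\gamma\le\rho$. Let $K=\sum_{j=0}^rb^j$. All these quantities are constants.

### 4.2 A linear program over local plans

Give each supertag $d$ numbered *ports*: its roots and sites, padded with *blank* ports. A *plan* $P$ consists of:

- a partial assignment on at most $K$ words;
- an involution $\iota$ on the ports of these words, in which every 2-cycle consists of a root and a site with the same label;
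- a starting port.

The *unfolding* of $P$ is the complete $b$-ary tree of depth $r$, with a port on each node. The top node carries the starting port. A node of depth less than $r$ that carries $p$ has one child for each other port $p'$ of the same word, and this child carries $\iota(p')$. We require of a plan that every $p'$ used in this way is blank or belongs to a 2-cycle.

Each node inherits the word and the weight of its port. A word may occur at many nodes. Let $N_{j,i}(P)$ count the nodes of depth $j$ with word $i$, and let $W_j(P)$ be the total weight of the nodes of depth $j$. Consider the linear program

$$\begin{aligned}
\max\quad&\omega\\
\text{s.t.}\quad&\textstyle\sum_Px_PN_{j,i}(P)=b^j&&(0\le j\le r,\ i\in[n]),\\
&\textstyle\sum_Px_PW_j(P)\ge b^j\omega&&(0\le j\le r),\\
&x\ge0 .
\end{aligned}\tag{4}$$

It has $O((n|S|)^K)$ variables. The constraints for $j=0$ give $\sum_Px_P=n$.

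**Lemma 5.** *The optimum of (4) is at least* OPT.

*Proof.* Take an optimal assignment. Let $\iota$ pair all its roots with sites and fix the blank ports. Unfold from each of the $dn$ ports, keeping only the words that occur. A port whose partner is discarded becomes a fixed point. This gives $dn$ plans, and we set $x_P=1/d$ on each.

A node carrying $p$ has a child carrying $q$ exactly when $\iota(q)$ is another port of the word of $p$. For each $q$, there are exactly $b$ such ports $p$. By induction, each port occurs $b^j$ times at depth $j$ across the $dn$ unfoldings. Each word has $d$ ports, so (4) holds with $\omega=\mathrm{OPT}$. ∎

A subtree of an unfolding may repeat words. The next lemma splits it into partial assignments without exceeding the cost of a tree.

**Lemma 6.** *Let $T$ be a subtree of the unfolding of $P$ with $a$ nodes, possibly none. For $k\in[K]$, let $A_k$ be the restriction of the partial assignment of $P$ to the words that occur at least $k$ times in $T$. Then $\sum_kw(A_k)$ is the total weight of the nodes of $T$, and*

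$$\sum_kc(A_k)\le ba+2 .$$

*Proof.* Let $m_i$ be the number of occurrences of word $i$ in $T$. It belongs to exactly $m_i$ of the $A_k$. This proves the weight identity and gives $\sum_k|A_k|=a$.

Assume $a\ge1$, and give each node its own copies of the $d$ ports of its word. An edge of $T$ uses the parent's copy of some $p'$ and the child's copy of $\iota(p')$. No copy is used twice, so exactly $da-2(a-1)$ copies are unused.

The imbalance $u(A_k)$ is at most the number of nonblank ports of $A_k$ that have no partner under $\iota$ inside $A_k$. We sum this count over $k$.

- A nonblank fixed port of word $i$ contributes $m_i$. All of its $m_i$ copies are unused.
- A 2-cycle between words $i$ and $i'$ contributes $|m_i-m_{i'}|$. Its two ports have equally many used copies, so at least $|m_i-m_{i'}|$ of their copies are unused.

Hence $\sum_ku(A_k)\le(d-2)a+2$. Adding $a$ gives the claim. ∎

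### 4.3 Rounding

Let $(x,\omega)$ be an optimal solution of (4). The algorithm has three steps.

1. **Sampling.** Draw a Poisson process of *bidders* $(P,k,t)$, where $P$ is a plan, $k\in[K]$ and $t\in[\tau,b\tau)$. For each $(P,k)$, the intensity is $x_P\,dt$.
2. **Bidding.** For a bidder $(P,k,t)$, a node of depth $j$ has *time* $tb^j$. Its bid on word $i$ is the $k$-th smallest time among the nodes with word $i$, counted with multiplicity. It makes no bid if there are fewer than $k$ such nodes. Each word goes to its lowest bidder.
3. **Selection.** For each bidder, choose a subset of the words it won, with the supertags of its plan. Maximize the total weight, subject to the costs of these subsets summing to at most $B$. Then apply Lemma 4.

The expected number of bidders is $O(n)$, and ties between bidders have probability 0. Polynomially many random bits simulate steps 1 and 2 up to a negligible error probability. Step 3 is a multiple-choice knapsack problem with at most $2^K$ choices per bidder and an integer budget $O(n)$, so dynamic programming solves it in polynomial time.

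### 4.4 Proof of Theorem 2(b)

We exhibit good subsets for step 3. They are used only in the analysis.

**Competition for a word.** Fix a word $i$ and a number $z>0$. As $k$ ranges over $[K]$, the bids of $(P,k,t)$ on $i$ are exactly the times of the nodes with word $i$. By (4), the expected number of bids on $i$ that are at most $z$ equals

$$\sum_{j=0}^rb^j\int_\tau^{b\tau}\mathbf 1[tb^j\le z]\,dt=\int_\tau^{\tau b^{r+1}}\mathbf 1[z'\le z]\,dz'\le z.\tag{5}$$

**Surviving nodes.** Fix $(P,t)$, and consider a Poisson process of competitors distributed as in step 1. Call a node $y$ of time $z_y$ *clear* if no competitor bids at most $z_y$ on its word.

Being clear means that a region of intensity at most $z_y$ contains no competitor, by (5). Conditioning on other regions being empty only removes intensity from this region. Hence

$$p(y):=\Pr[\,y\text{ is clear}\mid\text{all its proper ancestors are clear}\,]\ge\exp(-z_y).$$

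Set $q(y)=\exp(-z_y/\rho)$. Let $\kappa(y)=q(y)$ for the top node, and $\kappa(y)=q(y)/q(\text{parent of }y)$ for the other nodes. The parent has time $z_y/b$, so (3) gives in both cases

$$\kappa(y)\le\exp\big(-z_y(1-1/b)/\rho\big)\le\exp(-z_y)\le p(y).$$

Toss an independent coin at each node $y$, with success probability $\kappa(y)/p(y)$. Say that $y$ *survives* if $y$ and all its ancestors are clear and have successful coins. The surviving nodes form a subtree. Multiplying along the path from the top gives

$$\Pr[\,y\text{ survives}\,]=\exp(-z_y/\rho).\tag{6}$$

**The subsets.** Each sampled bidder $(P,k,t)$ performs this experiment with its own coins, taking all other bidders as competitors. It selects the set $A_k$ of Lemma 6 for its surviving subtree.

A word in $A_k$ has at least $k$ clear nodes. Its $k$-th smallest time is therefore below every competing bid, so the bidder has won it. Let $Y$ and $Z$ be the sums of the weights and of the costs of the selected sets.

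**Expectations.** The Mecke equation (Last and Penrose, 2017, Theorem 4.1) states that, for a Poisson process $\Pi$ of intensity $\nu$ and a nonnegative function $g$,

$$\mathbb E\sum_{\xi\in\Pi}g(\xi,\Pi\setminus\{\xi\})=\int\mathbb E\,g(\xi,\Pi)\,d\nu(\xi).$$

We apply it with the coins treated as independent marks of the bidders. On the right-hand side, the law of the surviving subtree depends on $(P,t)$ but not on $k$. We can therefore sum over $k$ using Lemma 6. Together with (4), (6) and Lemma 5, this gives

$$\mathbb EY=\sum_{j=0}^r\int_\tau^{b\tau}\exp(-tb^j/\rho)\,dt\ \sum_Px_PW_j(P)\ \ge\ \gamma\omega\ \ge\ (\rho-\eta)\,\mathrm{OPT},$$

$$\mathbb EZ\le\sum_Px_P\int_\tau^{b\tau}\Big(2+b\sum_{j=0}^rb^j\exp(-tb^j/\rho)\Big)dt\ \le\ (2b\tau+b\gamma)n\ \le\ (1+\beta+\eta)n .$$

**Concentration of the cost.** The Poisson Poincaré inequality (Last and Penrose, 2017, Theorem 18.7) states that, for square-integrable $Z$,

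$$\operatorname{Var}Z\le\int\mathbb E\big[(Z(\Pi\cup\{\xi\})-Z(\Pi))^2\big]\,d\nu(\xi).$$

Adding a bidder creates one selected set. It can change the set of another bidder only if their unfoldings share a word. By (4), the plans whose unfoldings contain a given word have total $x$-mass at most $K$. The number of affected bidders is thus bounded by a Poisson variable of mean at most $K^3b\tau$.

Every selected set costs at most $(d+1)K$, so the integrand is $O(1)$. The total intensity is $O(n)$, and hence $\operatorname{Var}Z=O(n)$. By Chebyshev's inequality,

$$Z\le(1+\beta+2\eta)n\tag{7}$$

with probability $1-O(1/n)$.

**Meeting the budget.** The selected sets are disjoint, so $Y\le2d\cdot\mathrm{OPT}$ by (2). The bound on $\mathbb EY$ then implies that

$$Y\ge(\rho-2\eta)\,\mathrm{OPT}\tag{8}$$

with probability at least $\eta/(2d)$. For large $n$, both (7) and (8) hold with probability at least $\eta/(4d)$.

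Assume that they do. Sort the nonempty selected sets by decreasing ratio of weight to cost, and keep the longest prefix of total cost at most $B$. Either every set is kept, or the prefix costs at least $B-(d+1)K$. In both cases it retains at least a fraction

$$\frac{B-(d+1)K}{(1+\beta+2\eta)n}\ge1-3\eta$$

of $Y$. This prefix is a feasible choice in step 3, which therefore returns weight at least $(\rho-5\eta)\,\mathrm{OPT}=(\rho-\varepsilon)\,\mathrm{OPT}$.

Repeating the rounding $O(d/\eta)$ times and returning the best candidate raises the success probability to $2/3$. ∎

## 5 Related work

**Complexity of supertagging.** The closest result is the NP-completeness theorem of Petit et al. (2023), who adapt the companionship principle from work of Bonfante and coauthors on lexicalized grammars. We know of no earlier approximation threshold for this problem.

Exact algorithms are available under other restrictions. With few labels, the problem is a combinatorial $n$-fold integer program (Knop, Koutecký and Mnich, 2017); see Chen, Mao and Zhang (2026) for recent progress on integer programs with few rows. Kazda, Kolmogorov and Rolínek (2017) solve pairing problems whose local choices form even Δ-matroids. Theorem 2 restricts neither the number of labels nor the shape of the weights.

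**Bounded-degree constraint satisfaction.** Our lower bound is closest to that of Lee and Manurangsi (2024). They use random sparsification to show that binary constraint problems of degree $d$ are hard to approximate within $d/2-o(d)$ under the Unique Games Conjecture, which asymptotically matches an algorithm based on forests. Minzer and Zheng (2024) removed the conjecture. Randomized degree reduction was used earlier by Trevisan (2001).

The idea that sparsification leaves little more than a forest satisfiable comes from this line of work. Its statements are asymptotic in $d$ and allow one symbol per variable. Lemma 3 treats each fixed $d$ and several symbols per cell, both of which our reduction needs.

**Rounding.** Resolving conflicts with exponential clocks is a known technique (Buchbinder, Naor and Schwartz, 2013). Lemma 5 uses the stationarity of non-backtracking walks, as in Alon, Hoory and Linial (2002). Lemma 6 adapts the idea of sorting the copies of a vertex in a graph cover, which Ruozzi (2012) used for the Bethe partition function. Our contribution is to combine these with geometrically increasing bids, so that large trees survive the conflicts at the density the lower bound permits.

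## 6 Conclusion

We strengthened the NP-completeness of supertagging under the companionship principle to a sharp approximation threshold. General inventories admit no positive ratio. Complete inventories with supertags of size at most $d\ge3$ have threshold $1/(d-1)$. The threshold grows linearly with the permitted imbalance, up to $d-3$ unmatched roots and sites per word.

## Limitations

The algorithm and the reduction of Theorem 2 are randomized, so optimality rests on $\mathrm{NP}\not\subseteq\mathrm{BPP}$. The exponent of the running time grows with $d$ and $1/\varepsilon$, and the algorithm is not intended as a practical decoder. We do not determine the threshold for $\beta>d-3$. Nor do we determine it for supertags of size at most 2, where Theorem 2(b) with $d=3$ gives the ratio $1/2-\varepsilon$.
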